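# The Critical Mean Exploration Depth for Impromptu Deployment of a Wireless Relay Network along a Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent walks along a line, measures radio links, and places relays irrevocably so as to connect a sink to a source whose position is unknown. We ask how far he must explore beyond his last relay in order to match a *planned* deployment, which surveys the whole line before placing anything. Links of every length up to $B$ steps are allowed, and all links in the explored region may be measured. Link costs are additive and independent, with laws that depend only on the length and increase stochastically with it.

We show that, in the worst case over such laws, the critical mean exploration depth is $B^{3/2+o(1)}$. For $L\ge B^{3/2+o(1)}$, a randomized algorithm that knows nothing about the channel has mean depth at most $L$ and expected cost at most $1+B^{3/2+o(1)}/L$ times the planned cost. For $B\le L\le B^{3/2}$, there is a law under which every policy of mean depth at most $L$ loses a factor of at least $B^{-O(1)}\exp(cB^3/L^2)$. The main tool is a distribution-free theorem on joining cheap paths in directed first-passage percolation.

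## I. Introduction

A relay network along a long trail can be built in two ways. In *planned* deployment, all potential links are measured first and the cheapest path is then installed. In *impromptu* deployment, an agent installs relays as he advances, knowing nothing about the links ahead.

Chattopadhyay, Coupechoux and Kumar [1] found the optimal impromptu policy for an agent who tests the links from his last relay to the next $B$ locations. Their computations show that this limited exploration gives a large saving over none. They note that planned deployment is better still, but do not quantify the difference. This leaves open how much exploration is needed to match it.

For one fixed channel with bounded link costs, an answer is elementary. Solve consecutive pieces of length $L$ separately, and pay at most twice the largest link cost at each seam. The resulting guarantee deteriorates with the ratio of the largest link cost to the planned cost per step. This ratio can be arbitrarily large when outage is heavily penalized and a good network almost always avoids it.

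In this paper we determine the exponent of the depth that suffices for all channels and all cost weights at once. We assume independent link costs that increase stochastically with length, and we allow all lengths up to $B$. Let $R(B,L)$ be the worst-case ratio between the best cost per step attainable with mean exploration depth $L$ and the planned cost per step. We prove that, as $B\to\infty$,

$$R(B,B^\beta)\to1\quad\text{if }\beta>\tfrac32,\qquad R(B,B^\beta)\ge \exp(cB^{3-2\beta})\quad\text{if }1\le\beta<\tfrac32 .$$

Thus the agent must look about $\sqrt B$ radio ranges ahead. Above this threshold a model-free algorithm is nearly optimal. Below it, even complete knowledge of the channel law does not prevent a superpolynomial loss.

The resource studied here is the distance explored before committing. Our algorithm measures every link in the region it has explored, so it does not save measurements. The threshold concerns the *mean* depth. For a deterministic limit on the depth we prove the upper bound only when $L\ge B^{7/2+o(1)}$.

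### A. Related Work

Measurement-based deployment was formulated as a sequential decision problem in [2] and developed in [1]. Learning algorithms for it appear in [1] and [3]. These papers establish optimality within a prescribed exploration scheme. In [4], as-you-go and offline placement are compared numerically, in a model whose uncertainty is the length of the line.

Our upper bound is a prophet inequality for a minimization problem. Cristi and Oren [5] prove prophet inequalities for *maximizing* the value of a path in an acyclic graph. For minimization, no distribution-free ratio exists even when one item is to be selected from an i.i.d. sequence [6]. The recent bounds of Li and Wu [7] grow with the ratio of the largest cost to the smallest.

The planned cost is a first-passage time. Limit theorems on one-dimensional graphs have been obtained through regeneration by Ahlberg [8] and, for spread-out lines, by Dey and Kim [9]. There the graph and the law are fixed. Committing once the future can no longer matter is also familiar from survivor merging in Viterbi decoding [10]. What we need is an approximate form of regeneration whose frequency is uniform in the law and has the correct exponent in $B$.

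Several classical ideas enter the proof:

- counting the ways to insert a connecting link, as in uniqueness proofs for percolation [11];
- tree-graph bounds [12] and ghost fields [13];
- isolation by random sampling [14].

Lemma 3 is a weighted relative of single-fault reachability preservers [15]. The lower bound exploits the critical window of an SIS-type epidemic, whose square-root scale is known from [16].

### B. Organization

Section II gives the model. Section III presents the algorithm and its guarantees. Section IV gives the lower bound and the threshold, and Section V concludes. The proofs are in the appendices.

## II. System Model and Notation

The letters $c$ and $C$, used without arguments, denote positive absolute constants that may change from line to line.

### A. Links and Their Costs

The potential locations are $0,1,2,\dots$, with the sink at $0$. A *link* is a pair $(i,j)$ with $1\le j-i\le B$, where $B\ge2$. Its *tail* is $i$, its *head* is $j$, and its cost is $c(i,j)\ge0$. Paths run from left to right. The link *crosses the cut* $s$ if $i\le s<j$.

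**Assumption 1.** The link costs are independent and have finite means. The probability $p_u(t)=\mathbb P(c(i,i+u)\le t)$ does not depend on $i$, and is nonincreasing in $u$ for every $t$.

We put $p_u(t)=0$ for $u>B$. In the model of [1] with no skipped locations ($A=0$), a link of length $u$ with shadowing $W$ costs

$$\xi_{relay}+\min_{\gamma\in\mathcal S}\big(\gamma+\xi_{out}Q_{out}(u,\gamma,W)\big).\tag{1}$$

Here $\mathcal S$ is the set of transmit powers, the shadowing is i.i.d. across links, and the outage probability $Q_{out}$ increases with $u$. Assumption 1 therefore holds for every shadowing law, fading law, power set and pair of multipliers $\xi_{out},\xi_{relay}$.

Let $T(x,y)$ be the least cost of a path from $x$ to $y$, with $T(x,x)=0$ and $T(x,y)=\infty$ for $y<x$. When an argument of $T$ is a set, we minimize over that set.

### B. Deployment Process

At time $m$ the agent knows the costs of all links with head at most $m$. He may then extend the deployed path, which starts at $0$, to any location up to $m$. Extensions are irrevocable and may be randomized.

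Let $Z_m$ be the end of the deployed path at time $m$. We call $m-Z_m$ the *exploration depth*. The *mean depth* of a policy is

$$\limsup_{n\to\infty}\frac1n\sum_{m\le n}\mathbb E(m-Z_m).$$

For example, the explore-forward policies of [1] have depth at most $B$.

If the source is at $n$, the agent learns this only at time $n$, and must then complete the path. The total cost of that path is denoted by $C_n$.

### C. Deployment Objective

The costs per step of a policy $\pi$ and of planned deployment are

$$\lambda(\pi)=\limsup_{n\to\infty}\frac{\mathbb EC_n}{n},\qquad \lambda_{pl}=\lim_{n\to\infty}\frac{\mathbb ET(0,n)}n .$$

The second limit exists by subadditivity. Define

$$R(B,L)=\sup\ \inf_\pi\ \frac{\lambda(\pi)}{\lambda_{pl}} .$$

The supremum is over laws satisfying Assumption 1 with $\lambda_{pl}>0$. The infimum is over policies of mean depth at most $L$, which may depend on the law. Clearly $R(B,L)\ge1$.

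## III. JunctionDeploy: A Model-Free Algorithm

In this section and its proofs we take $B$ to exceed a large absolute constant $B_0$. A smaller range is handled by adding links of infinite cost up to length $B_0$. The proofs allow such links, they are never deployed, and only the constants change.

### A. Junctions

For an interval $I$ of locations, let $I^-$ and $I^+$ be its first and last $B$ locations. We call them its *ports*. Every path that traverses $I$ visits both ports.

**Definition 1.** Given $\kappa\ge1$, the *defect* of $I$ is

$$\Delta(I)=\max_{x\in I^-,\,y\in I^+}\Big(T(x,y)-\kappa\,T(x,I^+)-\kappa\,T(I^-,y)\Big)^+ .$$

The interval is a *junction* if $\Delta(I)=0$.

In a junction, every entrance from which the interval can be crossed cheaply is cheaply connected to every exit that can be reached cheaply. The agent can test this from the links inside $I$.

**Theorem 1.** There are an integer $\ell\le B^{3/2}e^{C(\log B)^{2/3}}$ and a number $\kappa\le e^{C(\log B)^{2/3}}$, depending only on $B$, with the following property. Under Assumption 1, an interval of $\ell$ locations is a junction with probability at least $1-B^{-3}$.

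*Proof:* See Appendix A, where $\ell$ and $\kappa$ are specified.

*Outline of the proof:*

(i) A cheap crossing is likely to connect to any target that can be reached cheaply from slightly more than $B$ locations (Lemma 4). We prove this by inserting one link and bounding the number of ways to undo the insertion. A random walk chooses the place of insertion so that this number is small.

(ii) Take a random target of density $h$, slightly below $1/B$. Unless cheap crossings are very unlikely, the locations that reach it cheaply have density at least about $\sqrt h$. Step (i) therefore applies on the length scale $B/\sqrt h\approx B^{3/2}$. It shows that a cheap crossing reaches more than $B$ locations cheaply (Lemma 5).

(iii) By reflection, every cheaply reached exit is then a target to which (i) applies (Lemma 6).

(iv) We amplify the probability (Lemma 7) and treat all cost levels simultaneously.

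### B. The Algorithm

Divide the line into *segments* $[j\ell,(j+1)\ell)$, $j\ge0$. Suppose that the deployed path ends at $z$. To *commit at* a measured segment $I$ means to choose

$$x\in\arg\min_{x'\in I^-}\big(T(z,x')+\kappa\,T(x',I^+)\big)\tag{2}$$

and deploy a cheapest path from $z$ to $x$.

**Algorithm 1 (JunctionDeploy).** Let $M=\lfloor L/(3\ell)\rfloor$, and draw $U$ uniformly from $\{1,\dots,M\}$. After measuring each segment, test whether it is a junction. Commit at the junctions numbered $U,U+M,U+2M,\dots$. On finding the source, connect to it by a cheapest path.

Write $\Phi(B)=\exp(C(\log B)^{2/3})$, with a sufficiently large absolute constant $C$.

**Theorem 2.** Let $B\ge 2$ and $L\ge B^{3/2}\Phi(B)$. Algorithm 1 has the following properties.

(a) For every realization of the costs and every source position $n$,
$$\mathbb E_U\,C_n\le\Big(1+\frac{B^{3/2}\Phi(B)}{L}\Big)T(0,n).$$

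(b) Under Assumption 1, for every $m$ we have $\mathbb E(m-Z_m)\le L$, and $\mathbb P(m-Z_m>xL)\le e^{-x/4}$ for all $x\ge2$.

*Proof:* See Appendix B.

*Remark:* The algorithm uses only $B$, $L$ and the measured costs, and it has no learning phase. Part (a) needs no probabilistic assumption. If Assumption 1 fails, the agent may have to explore further, but the cost guarantee still holds.

### C. A Deterministic Limit on the Depth

**Algorithm 2.** Let $M=\lfloor L/(4\ell)\rfloor$, and group the segments into consecutive windows of $2M$. After measuring a window, commit at a segment chosen uniformly from the $M$ with the smallest defects. Finish as in Algorithm 1.

**Theorem 3.** Let $B\ge2$ and $L\ge B^{7/2}\Phi(B)$. The depth of Algorithm 2 never exceeds $L$. Under Assumption 1, its cost per step is at most $(1+B^{3/2}\Phi(B)/L)\lambda_{pl}$.

*Proof:* See Appendix B.

## IV. Comparison between Impromptu and Planned Deployment

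**Theorem 4.** For $B\ge2$ and $B\le L\le B^{3/2}$,

$$R(B,L)\ge B^{-C}\exp\big(cB^3/L^2\big).$$

The bound already holds for costs of the form (1), with Rayleigh fading and two-valued shadowing.

*Proof:* See Appendix C.

In the example, a link is free with probability $(1+\varepsilon)/B$, where $\varepsilon$ is of order $B/L$, and otherwise costs $1$. A planner finds free paths of length about $\exp(c\varepsilon^2B)$. The agent cannot see far enough to identify them reliably.

Theorems 2 and 4 give the threshold.

**Corollary 1.** Fix $\beta\ge1$. If $\beta>3/2$, then $R(B,B^\beta)\le1+B^{3/2-\beta+o(1)}$. If $\beta<3/2$, then $R(B,B^\beta)\ge\exp(cB^{3-2\beta})$ for all large $B$.

## V. Conclusion

For independent link costs that increase stochastically with length, the worst-case critical mean exploration depth is $B^{3/2+o(1)}$. A single model-free algorithm attains this exponent. The result is asymptotic, and our constants are too large to prescribe a depth for a small range such as $B=5$.

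Three questions remain: (i) whether the exponent $3/2$ also suffices under a deterministic limit on the depth; (ii) whether $\Phi(B)$ can be replaced by a power of $\log B$; and (iii) what happens under correlated shadowing.

## Appendix A: Junctions

Put $g=(\log B)^{1/3}$ and

$$K=\lceil e^g\rceil,\quad d=\lceil2g^2\rceil,\quad \alpha=5Kd^2,\quad k_0=\lceil g\rceil,\quad N=\lceil3\log_2B\rceil,\quad\delta=e^{-3g^2},$$

$$V=\lceil Be^{5g^2}\rceil,\quad \nu=\lceil V^{3/2}\log^2B\rceil,\quad J=\lceil\delta^{-1}\log^2B\rceil,\quad \ell=4\nu J,\quad\kappa=12\alpha^{2k_0}.$$

Then $\ell$ and $\kappa$ have the sizes claimed in Theorem 1. Since $B$ is large, $\nu\le\ell\le B^2\le K^d$.

Until Section E we fix a level $t\ge0$. We write $p_u=p_u(t)$ and call a link *open* if its cost is at most $t$.

### A. Three Preliminary Lemmas

For $s\ge v$, define

$$w_s(v)=\sum_{a\le s:\ T(v,a)\le t}\ \ \sum_{b>s}p_{b-a}.$$

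The cut $s$ is *thin for* $v$ if $w_s(v)<1/2$.

**Lemma 1.** Fix $v$. The following event has probability at most $2^{-N}$: some path of cost at most $t$ from $v$ crosses $N$ cuts that are thin for $v$ and pairwise at least $B$ apart.

*Proof:* Reveal the links in the order of their heads, so that $w_s(v)$ is known at time $s$. Let $s_1$ be the first thin cut, and let $s_{i+1}$ be the first thin cut at or after $s_i+B$.

Consider the event that an open link crosses $s_i$ from some $a$ with $T(v,a)\le t$. Given the history at time $s_i$, it has probability at most $1/2$, and it is decided by time $s_i+B$. The event in the lemma requires it to occur for $i=1,\dots,N$. ∎

For a set $D$ of locations, let

$$\rho_s(D)=\min_{1\le u\le B}\frac{|D\cap(s,s+u]|}{u}.$$

**Lemma 2.** (a) For $a\le s$, we have $\sum_{b\in D,\,b>s}p_{b-a}\ge\rho_s(D)\sum_{b>s}p_{b-a}$.

(b) If $|D\cap(z,z+B]|\ge\varphi$, then $\rho_s(D)\ge\varphi/(2B)$ for some $s\in[z,z+B)$.

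*Proof:* (a) On $b>s$, the function $b\mapsto p_{b-a}$ is nonincreasing and vanishes beyond $s+B$. It is therefore a nonnegative combination of indicators of intervals $(s,s+u]$ with $u\le B$.

(b) The function $s\mapsto|D\cap(z,s]|-\varphi(s-z)/(2B)$ is zero at $z$ and nonnegative on $[z+B,z+2B]$. Its minimum over $[z,z+2B]$ is thus attained at some $s<z+B$. This $s$ has the required property. ∎

**Lemma 3.** Consider any set of links with nonnegative costs, a location $v$, and a set $O$ with $T(v,O)\le\theta$. There are $u_0,u_1\in O$ with $T(v,u_i)\le\theta$ such that the following holds for every link $f$. If some path from $v$ to $O$ of cost at most $\theta$ avoids $f$, then some path from $v$ to $\{u_0,u_1\}$ of cost at most $2\theta$ avoids $f$.

*Proof:* Take a path $P_0$ of cost at most $\theta$ from $v$ to some $u_0\in O$. Call $f$ *critical* if some path from $v$ to $O$ of cost at most $\theta$ avoids it, but no path from $v$ to $u_0$ of cost at most $2\theta$ does. All critical links lie on $P_0$. If there are none, take $u_1=u_0$.

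Otherwise let $f_1$ be the first critical link on $P_0$. Take a path $P_1$ of cost at most $\theta$ from $v$ to some $u_1\in O$ that avoids $f_1$. If $P_1$ used a later critical link, we could switch there from $P_1$ to $P_0$. We would reach $u_0$ at cost at most $2\theta$ without using $f_1$, which is impossible. So $P_1$ avoids every critical link. ∎

### B. Hitting a Target That Is Reachable from Many Locations

In Sections B and C, let $I=[1,\nu]$, and let $S\subseteq I^-$ be deterministic.

**Lemma 4.** Let $G\subseteq I$ be deterministic, and put $D=\{v\in I:T(v,G)\le t\}$. Then

$$\mathbb P\big(T(S,I^+)\le t,\ |D|\ge V,\ T(S,G)>\alpha t\big)\le\delta .$$

*Proof:* Delete all links that are not open. This leaves $D$ unchanged and can only enlarge the event. A *configuration* $\omega$ is the set of remaining links in $I$, together with their costs.

Call $\omega$ *bad* if $T(S,I^+)\le t$ and $T(S,G)>\alpha t$ in $\omega$. Call a location $v$ *live* if $T(v,I^+)\le t$. In Steps 1–4 we fix an integer $\sigma\ge B$ and a number $\rho>0$.

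**Step 1: a random walk through live locations.** For $j\ge0$ with $B+j\sigma\le\nu-B$, *cell* $j$ is the set of cuts $[B+j\sigma,B+(j+1)\sigma)$. A *run of order* $r$ is the union of the cells with $iK^r\le j<(i+1)K^r$, for some $i$. The base-$K$ digits of $j$ partition the cells preceding cell $j$ into runs of nonincreasing order. There are fewer than $K$ runs of each order $d-1,\dots,0$. Put $t_r=(2r+1)t$.

In a bad configuration, the *walk to cell* $j$ starts at the smallest live location of $S$. It takes one step for each of these runs, from left to right.

Before the step over a run $[s_0,s_1)$ of order $r$, the walk is at a live location $v\in(s_0-B,s_0]$. Let $O$ be the set of live locations in $(s_1-B,s_1]$. A cheapest path from $v$ to $I^+$ visits $O$, so $T(v,O)\le t$. Apply Lemma 3 with $\theta=t_r$, making the choices by a fixed rule. The walk moves to $u_0$ or $u_1$ according to a fair coin.

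The final position $X_j$ is live, lies at or before the first cut of cell $j$, and satisfies $T(S,X_j)\le2Kd^2t$.

**Step 2: weights for inserted links.** In a cell $[s_0,s_1)$, call a cut $s$ *eligible* if $s\le\min(s_1,\nu)-B$ and $\rho_s(D)\ge\rho$. Mark the largest eligible cut. Then mark the largest eligible cut that is at least $B$ smaller, and so on, until $N$ cuts are marked or none is left. The cell is *full* if $N$ cuts are marked.

Marked cuts are at least $B$ apart, so a link crosses at most one of them. Whether $s$ is marked depends only on $D\cap(s,\infty)$.

Let $e=(a,b)$ be a link. Suppose that $\omega$ is bad, that $b\in D$, and that $e$ crosses a marked cut in cell $j$. We then put

$$F(\omega,e)=\mathbb P_{\rm coins}\big(T(X_j,a)\le t\big).$$

Otherwise we put $F(\omega,e)=0$. If $F(\omega,e)>0$ then $e\notin\omega$, because otherwise $T(S,G)\le(2Kd^2+3)t\le\alpha t$.

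**Step 3: an insertion can be undone in few ways.** We claim that every configuration $H$ satisfies

$$\sum_{e\in H}F(H-e,e)\le2^{d+1}KN.\tag{3}$$

Call $e\in H$ a *candidate* if $F(H-e,e)>0$. Let $s(e)$ be the marked cut of $H-e$ that it crosses, and say that $e$ lies in the cell containing $s(e)$. Since $H-e$ is bad for each candidate $e$,

$$\text{every path in $H$ from $S$ to $G$ of cost at most $\alpha t$ uses every candidate.}\tag{4}$$

Each candidate $e$ has a *witness*, which is a path of this kind. It follows a successful outcome of the walk in $H-e$, paying at most $t_r$ for a step of order $r$. It then goes to the tail of $e$, along $e$, and on to $G$, paying at most $t$ for each of these three pieces.

By (4), all candidates lie on one path, so the cuts $s(e)$ are distinct. Deleting $e$ does not change $D\cap(s(e),\infty)$, so $s(e)$ is marked in $H$ as well. Hence each cell holds at most $N$ candidates.

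Call a run *crowded* if at least two of its cells hold candidates. We show that

$$F(H-e,e)\le2^{-n(e)},\tag{5}$$

where $n(e)$ is the number of crowded runs stepped over by the walk to the cell of $e$.

Consider such a run $[s_0,s_1)$, of order $r\ge1$. Let $f$ and $f'$ be candidates in an earlier and a later cell of the run. Suppose that the walk in $H-e$ is at $v$ before this step, and let $O$ be as in Step 1. We first construct a path in $H-e$ from $v$ to $O$, of cost at most $t_r$, that avoids $f$ or avoids $f'$.

Let $P$ be a path in $H-e$ from $v$ to $I^+$ of cost at most $t$. If $P$ avoids $f$, an initial part of $P$ will do. Suppose therefore that $P$ uses $f$.

The witness of $f'$ steps over a run $[s_0',s_1')\subset[s_0,s_1)$ of order less than $r$ that contains the cell of $f$. It crosses $s(f)$ during this step, so by (4) the step uses $f$. The step ends at a location $u\le s_1'\le s(f')$ that is live in $H-f'$. Let $P'$ be a path in $H-f'$ from $u$ to $I^+$ of cost at most $t$.

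The path $P'$ avoids $e$. Otherwise we could follow the witness of $f'$ to $u$, follow $P'$ through $e$, and continue from the head of $e$ to $G$ at cost at most $t$. This path would avoid $f'$, contrary to (4).

Now follow $P$ through $f$, then the rest of the witness's step to $u$, and then $P'$ to its last location at or before $s_1$. This path has the following properties:

- Its cost is at most $t+t_{r-1}+t=t_r$.
- It avoids $e$, because $s_1\le s(e)$.
- It avoids $f'$, because $u\le s(f')$ and $P'$ avoids $f'$.
- Its endpoint is in $O$, because $P'$ avoids $e$.

This completes the construction.

By Lemma 3, at least one outcome of the coin takes the walk to a location that can be reached from $v$ at cost at most $2t_r$ while avoiding one of $f,f'$. After that outcome the walk cannot end within cost $t$ of the tail of $e$. If it did, we would obtain a path in $H$ from $S$ to $G$ that misses a candidate and costs at most $(2Kd^2+2d+3)t\le\alpha t$. Each crowded run thus prevents success with conditional probability at least $1/2$, which proves (5).

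It remains to sum (5). Within a given run, weight each cell that holds a candidate by $2^{-n}$, where $n$ counts the crowded runs inside the given run that the walk to this cell steps over. Let $\Sigma_r$ be the largest total weight of a run of order $r$. Then $\Sigma_0\le1$.

Among the $K$ runs of order $r-1$ in a run of order $r$, the $i$-th crowded one contributes at most $2^{1-i}\Sigma_{r-1}$. Each of the others contributes at most $1$. So $\Sigma_r\le2\Sigma_{r-1}+K$, and hence $\Sigma_d\le2^{d+1}K$. This proves (3).

**Step 4: comparing expectations.** Let $p_e$ be the probability that $e$ is open. The configuration $\omega-e$ is independent of whether $e$ is open, and $F(\omega,e)=0$ when $e\in\omega$. Therefore

$$\mathbb E\sum_ep_eF(\omega,e)\le\mathbb E\sum_{e\in\omega}F(\omega-e,e)\le2^{d+1}KN.$$

Call $\omega$ *regular* if, for every $v\in I$, the event of Lemma 1 does not occur with cuts at most $\nu-B$. Regularity fails with probability at most $\nu2^{-N}\le1/B$.

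Let $\omega$ be bad and regular, and let cell $j$ be full. Since $X_j$ is live, some marked cut $s$ of this cell has $w_s(X_j)\ge1/2$. By Lemma 2(a), the cell contributes at least $\rho/2$ to $\sum_ep_eF(\omega,e)$. Writing $n_{\sigma,\rho}$ for the number of full cells, we obtain

$$\mathbb E\big[\rho\,n_{\sigma,\rho}\,;\ \omega\text{ bad and regular}\big]\le2^{d+2}KN.\tag{6}$$

**Step 5: choosing the scales.** Suppose that $|D|\ge V$. The intervals $(iB,(i+1)B]$ contained in $(B,\nu-B]$ hold at least $V/2$ points of $D$. For some power of two $\varphi\le B$, at least $V/(4\varphi N)$ of these intervals hold between $\varphi$ and $2\varphi$ points each.

Put $\rho=\varphi/(2B)$, keep the intervals whose index has the more frequent parity, and apply Lemma 2(b). We obtain at least $V/(8\varphi N)$ cuts in $[B,\nu-B]$, pairwise at least $B$ apart, with $\rho_s(D)\ge\rho$.

Form disjoint groups of $2N+2$ consecutive such cuts. There are at least $cV/(\varphi N^2)$ groups. For some power of two $\sigma\in[B,2B^2]$, at least a fraction $1/N$ of the groups have diameter in $(\sigma/2,\sigma]$.

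Such a group meets at most two cells, so it has $N+1$ cuts in one cell. At least $N$ of these are eligible, so that cell is full. A cell meets at most three such groups. Hence

$$\rho\,n_{\sigma,\rho}\ge \frac{cV}{BN^3}$$

for one of at most $N^2$ fixed pairs $(\sigma,\rho)$. By (6) and Markov's inequality, the probability in the lemma is at most

$$\frac1B+\frac{C\,2^dKN^6B}{V}\le\delta .\qquad∎$$

### C. Cheap Crossings Reach Many Locations

We use the van den Berg–Kesten inequality [17] in its form for general product measures [18]. It states that the probability that finitely many events occur on pairwise disjoint sets of independent coordinates is at most the product of their probabilities.

**Lemma 5.** $\ \mathbb P\big(T(S,I^+)\le t,\ |\{v\in I:T(S,v)\le\alpha t\}|<V\big)\le8\delta$.

*Proof:* Let $\tau(j)=\mathbb P(T(0,j)\le t)$ and $m_0=2B\lceil\sqrt V\rceil$.

Suppose first that $\sum_{j=r+1}^{r+B}\tau(j)\le1/2$ for some $0\le r<m_0$. Split a path from $S$ to $I^+$ into consecutive pieces, each ending at the first location more than $r$ beyond its start. There are at least $\log^2B$ complete pieces, and they lie in intervals that share no link. A union bound over their endpoints gives $\mathbb P(T(S,I^+)\le t)\le B2^{-\log^2B}\le\delta$.

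Otherwise $\sum_{j=0}^{m_0}\tau(j)\ge\sqrt V$. We can then choose $m\le m_0$ such that $\chi=\sum_{j=0}^m\tau(j)$ lies in $[\sqrt V,2\sqrt V]$.

Let $\Gamma$ and $\Gamma'$ be random subsets of $I$, independent of each other and of the costs. Each contains every location independently with probability $h=1/V$. Fix a subinterval of $\nu_0=\lceil8V^{3/2}\rceil\ge2m_0$ locations. Let $X$ count the pairs $a\in\Gamma'$, $b\in\Gamma$ in this subinterval with $0\le b-a\le m$ and $T(a,b)\le t$. Then

$$\mu:=\mathbb EX\ge h^2\nu_0\chi/2\ge4.$$

Consider two counted pairs $(a,b)$ and $(a',b')$, with a path of cost at most $t$ for each. By the van den Berg–Kesten inequality, pairs of paths with no common location contribute at most $\mu^2$ to $\mathbb EX^2$.

Otherwise let $u$ and $v$ be the first and last common locations. We obtain five link-disjoint paths of cost at most $t$, an event of probability at most

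$$\tau(u-a)\,\tau(u-a')\,\tau(v-u)\,\tau(b-v)\,\tau(b'-v).$$

All five arguments lie in $[0,m]$. If $a=a'$, then $u=a$. Summing the first two factors over $a,a'$, weighted by $\mathbb P(a,a'\in\Gamma')$, therefore gives at most $h^2\chi^2+h\le5h$. The same holds for $b,b'$. Thus

$$\mathbb EX^2\le\mu^2+25h^2\nu_0\chi\le\mu^2+50\mu,$$

and $\mathbb P(X>0)\ge\mu^2/\mathbb EX^2\ge1/14$.

Let $D_0$ be the set of locations that reach $\Gamma$ at cost at most $t$ within the subinterval. It is independent of $\Gamma'$, and $X>0$ implies that $\Gamma'$ meets $D_0$. So $1/14\le\mathbb P(|D_0|\ge V/28)+1/28$, which gives $\mathbb P(|D_0|\ge V/28)\ge1/28$.

The interval $I$ contains at least $c\log^2B$ disjoint subintervals of this length, and they are independent. With probability at least $1-\delta$, at least $V$ locations of $I$ therefore reach $\Gamma$ at cost at most $t$. Applying Lemma 4 conditionally on $\Gamma$ gives

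$$\mathbb P\big(T(S,I^+)\le t,\ T(S,\Gamma)>\alpha t\big)\le2\delta.$$

Finally, given the costs, a set of fewer than $V$ locations misses $\Gamma$ with probability at least $(1-1/V)^V\ge1/4$. The lemma follows. ∎

**Lemma 6.** For deterministic $S\subseteq I^-$ and $G\subseteq I^+$,

$$\mathbb P\big(T(S,I^+)\le t,\ T(I^-,G)\le t,\ T(S,G)>\alpha^2t\big)\le9\delta.$$

*Proof:* The law of the costs is invariant under reflecting the line and reversing the links. By the reflected Lemma 5, outside an event of probability $8\delta$, the inequality $T(I^-,G)\le t$ implies $|\{v\in I:T(v,G)\le\alpha t\}|\ge V$. Now apply Lemma 4 at level $\alpha t$. ∎

### D. Amplification

**Lemma 7.** Let $I$ be an interval of $2\nu J$ locations, and let $x\in I^-$ and $y\in I^+$. Then

$$\mathbb P\big(T(x,I^+)\le t,\ T(I^-,y)\le t,\ T(x,y)>5\alpha^{2k_0}t\big)\le e^{-c\log^2B}.$$

*Proof:* Split $I$ into $J$ blocks, each made of two halves of $\nu$ locations. Put $\theta_k=\alpha^{2k}t$. For a block $A$, let $E_k$ be the set of links $(a,b)$ from its first half to its second half such that $T(A^-,a)$, $c(a,b)$ and $T(b,A^+)$ are all at most $\theta_k$. These sets increase with $k$ and have at most $B^2$ elements.

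Independently for each block, draw $k\in\{0,\dots,k_0-1\}$ and $i\in\{1,\dots,N\}$ uniformly. Then sample each link between the halves independently with probability $2^{-i}$. Call the block *clean* if exactly one link of $E_{k+1}$ is sampled, and that link belongs to $E_k$.

Fix the costs, and suppose that $E_0\ne\emptyset$. Some $k<k_0$ satisfies $|E_{k+1}|\le B^{2/k_0}|E_k|$, and some $i$ satisfies $2^{i-1}\le|E_{k+1}|<2^i$. For these values, the block is clean with probability

$$|E_k|\,2^{-i}(1-2^{-i})^{|E_{k+1}|-1}\ge cB^{-2/k_0}.$$

Overall, it is clean with probability at least $cB^{-2/k_0}/(k_0N)\ge100\delta$.

For each block $A$, define two sets.

- $S_A$ consists of the locations at which paths from $x$ first enter $A$, having paid at most $t$. For the first block, $S_A=\{x\}$.
- $G_A$ consists of the tails of the sampled links $(a,b)$ with $c(a,b)\le\theta_k$ and $T(b,A^+)\le\theta_k$.

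Say that $A$ *fails on the left* if the event of Lemma 6 occurs in its first half, with the sets $S_A,G_A$ and the level $\theta_k$. Neither these data nor the left failures of earlier blocks depend on the links inside that half. The number of left failures is therefore stochastically dominated by $\mathrm{Bin}(J,9\delta)$. Define right failures symmetrically, starting from $y$.

On the event in the lemma, $E_0\neq\emptyset$ in every block. By Chernoff bounds, outside an event of probability $e^{-c\delta J}$, there are then at least $50\delta J$ clean blocks and at most $20\delta J$ failures of each kind. So some clean block $A$ has neither failure. Let $(a,b)$ be its unique sampled link in $E_{k+1}$.

The cheap path from $x$ and the link $(a,b)$ supply the first two inequalities in the event of Lemma 6. Since $A$ does not fail on the left, $T(S_A,G_A)\le\theta_{k+1}$. A location of $G_A$ attaining this minimum is the tail of a sampled link in $E_{k+1}$, so it is $a$. Thus $T(x,a)\le t+\theta_{k+1}$.

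Symmetrically, $T(b,y)\le t+\theta_{k+1}$. Since $c(a,b)\le\theta_k$, we get $T(x,y)\le5\theta_{k_0}$. ∎

### E. Proof of Theorem 1

Let $I$ have $\ell$ locations, and hence at most $B^3$ links. Using quantiles, choose a deterministic set $\mathcal Q\ni0$ of at most $B^{10}+1$ numbers such that each component of $[0,\infty)\setminus\mathcal Q$ contains, in expectation, at most $B^{-7}$ link costs. By independence, the probability that some component contains the costs of two links is at most $B^{-4}$.

Apply Lemma 7 to both halves of $I$, to all pairs of locations in their ports, and to all levels $2^iq$ with $q\in\mathcal Q$ and $0\le i\le\lceil\log_2\ell\rceil$. There are polynomially many applications. With probability at least $1-B^{-3}$, none of their events occurs and no component contains two link costs. We show that $I$ is then a junction.

Take $x\in I^-$ and $y\in I^+$, and put $t=\max\{T(x,I^+),T(I^-,y)\}$. Let $P$ and $P'$ be paths attaining these two minima. Let $q$ be the largest element of $\mathcal Q$ not exceeding $t$. At most one link has its cost in $(q,t]$, so one half of $I$ contains no such link.

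The portions of $P$ and $P'$ between the ports of that half each cost at most $\min\{t,\ell q\}$. One of our levels $t'$ satisfies $\min\{t,\ell q\}\le t'\le2t$. We can therefore pass from $P$ to $P'$ within that half at cost at most $5\alpha^{2k_0}t'$. Hence $T(x,y)\le2t+10\alpha^{2k_0}t\le\kappa t$. ∎

## Appendix B: Performance of the Algorithms

Fix a cheapest path $P^*$ from $0$ to $n$. Let $c^*(I)$ be the total cost of its links inside a segment $I$.

**Lemma 8.** If the agent commits at the successive segments $I_1,\dots,I_r\subseteq[0,n]$ and finishes by a cheapest path, then

$$C_n\le T(0,n)+\sum_{j=1}^r\big(2\kappa\,c^*(I_j)+\Delta(I_j)\big).$$

*Proof:* Let $x_j\in I_j^-$ and $y_j\in I_j^+$ lie on $P^*$. Let $z_j$ be the location chosen in (2), and put $z_0=y_0=0$. Both $T(x_j,I_j^+)$ and $T(I_j^-,y_j)$ are at most $c^*(I_j)$. By Definition 1 and (2),

$$\begin{aligned}
T(z_{j-1},z_j)+T(z_j,y_j)&\le T(z_{j-1},z_j)+\kappa T(z_j,I_j^+)+\kappa T(I_j^-,y_j)+\Delta(I_j)\\
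&\le T(z_{j-1},x_j)+2\kappa c^*(I_j)+\Delta(I_j)\\
&\le T(z_{j-1},y_{j-1})+T(y_{j-1},x_j)+2\kappa c^*(I_j)+\Delta(I_j).
\end{aligned}$$

Sum over $j$, and add $T(z_r,n)\le T(z_r,y_r)+T(y_r,n)$. The terms $T(z_j,y_j)$ cancel. The remaining passage times on the right are the costs of disjoint parts of $P^*$. ∎

**Proof of Theorem 2.** Choose the constant in $\Phi$ so that $B^{3/2}\Phi(B)\ge24\kappa\ell$. Then $M\ge L/(6\ell)\geq 1$.

(a) Given the costs, each junction is selected with probability $1/M$, and its defect is zero. Lemma 8 gives $\mathbb E_UC_n\le(1+2\kappa/M)T(0,n)$, which is the claim.

(b) At time $m$, count the completed segments backwards until $M$ junctions have been seen or the sink is reached. Let $Y$ be the count. Among any $M$ consecutive junctions one is selected, so $m-Z_m\le\ell(1+Y)$.

Different segments are junctions independently, each with probability at least $1/2$ by Theorem 1. Hence $\mathbb EY\le2M$, and $\mathbb E(m-Z_m)\le3M\ell\le L$. For $j\ge4M$, Hoeffding's inequality gives $\mathbb P(Y>j)\le e^{-j/8}$. Taking $j=\lfloor3xM\rfloor-1\ge2xM$ gives the tail bound. ∎

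**Proof of Theorem 3.** The depth is at most two window lengths, that is, at most $4M\ell\le L$. The hypothesis on $L$ gives $M\ge2B^2$ and $M\ge L/(8\ell)$.

Put $q=1-p_1(t)$. If every unit link in a segment $I$ costs at most $t$, then $\Delta(I)\le\ell t$. Together with Theorem 1, this gives

$$\mathbb P(\Delta(I)>\ell t)\le\min\{B^{-3},\ell q\}\le(q/B)^{1/2}.$$

The selected segment has defect greater than $\ell t$ only if at least $M$ segments of its window do. This has probability at most $4^M(q/B)^{M/2}\le2^{-M}q^{B^2}$.

Let $\zeta$ be the least cost of a link crossing a fixed cut $s\ge B$. At most $B^2$ links cross it, so Assumption 1 gives $\mathbb P(\zeta>t)\ge q^{B^2}$. Cuts that are $B$ apart are crossed by different links, so $\mathbb E\zeta\le B\lambda_{pl}$. Integrating over $t$ shows that the expected defect of a selected segment is at most $2^{-M}\ell B\lambda_{pl}\le\ell\lambda_{pl}$.

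Given the costs, each segment is selected with probability at most $1/M$. Lemma 8 now bounds the cost per step by $(1+(2\kappa+1)/M)\lambda_{pl}\le(1+24\kappa\ell/L)\lambda_{pl}$. ∎

## Appendix C: The Lower Bound

Since $R(B,L)\ge1$, we may assume that $B$ is large. Put $k=\lceil L/B\rceil+100$, $\varepsilon=1/k$ and $p=(1+\varepsilon)/B$. Independently, each link is *free* (cost $0$) with probability $p$, and costs $1$ otherwise. Here $\lambda_{pl}>0$, because with positive probability no free link crosses a given cut.

### A. Planned Deployment

**Lemma 9.** $\lambda_{pl}\le B^Ce^{-c\varepsilon^2B}$.

*Proof:* Let $\Xi$ be the furthest location reachable from $0$ by free links. It is almost surely finite. Go to $\Xi$, pay for one unit link, and repeat. Successive rounds are i.i.d., so the elementary renewal theorem gives $\lambda_{pl}\le1/\mathbb E(\Xi+1)$.

To bound $\Xi$ from below, we *admit* locations one at a time, starting with $0$. Let $Y_i$ be the number of admitted locations in $(i-B,i]$, and put $y=\lfloor\varepsilon B/4\rfloor$. Admit $i+1$ if $Y_i<y$ and a free link enters $i+1$ from an admitted location. Define

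$$U_i=\sum_{\text{admitted }j\in(i-B,i]}\frac{j+B-i}{B}.$$

Then $U_0=1$ and $U_{i+1}-U_i=\mathbf 1\{i+1\text{ admitted}\}-Y_i/B$.

When $Y_i<y$, the conditional probability of admission is $1-(1-p)^{Y_i}\ge(1+\varepsilon/2)Y_i/B$. With $\theta=\varepsilon/2$ we have $(1+\varepsilon/2)(1-e^{-\theta})\ge\theta$. So $e^{-\theta U_i}$ is a supermartingale until $Y_i$ reaches $y$. From any state with $Y_i<y$, the probability that $Y$ hits $0$ before $y$ is thus at most $e^{-\theta U_i}$. In particular, $Y$ reaches $y$ with probability at least $1-e^{-\theta}\ge\varepsilon/4$.

Suppose that $Y_i=y$ and $U_i<y/100$. Then more than $y/2$ admitted locations lie among the first $B/50$ positions of $(i-B,i]$. Each location other than $0$ is admitted with conditional probability at most $py$. By a Chernoff bound, this event has probability at most $e^{-cy}$.

If instead $Y_i=y$ and $U_i\ge y/100$, then $U_{i+1}\ge y/100-1$. The conditional probability of hitting $0$ before returning to $y$ is then at most $Ce^{-c\varepsilon^2B}$.

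Sum over the last time at which $Y_i=y$. The probability that $Y$ reaches $y$ and then $0$ by time $n_1$ is at most $Cn_1e^{-c\varepsilon^2B}$. Let $n_1$ be the largest integer for which this bound is at most $\varepsilon/8$. Since $0$ is absorbing, $\mathbb P(Y_{n_1}>0)\ge\varepsilon/8$, and so $\mathbb E\Xi\ge\varepsilon(n_1-B)/8$.

This proves the lemma if $n_1\ge2B$. Otherwise it follows from $\lambda_{pl}\le1$. ∎

### B. Impromptu Deployment

**Lemma 10.** Every policy $\pi$ of mean depth at most $L$ has $\lambda(\pi)\ge B^{-C}$.

*Proof:* Free paths are dominated by a branching process in which a particle at $j$ has a child at each of $j+1,\dots,j+B$, independently with probability $p$. We need two estimates for this process.

*Survival.* Let $s_i$ be the probability of surviving $i$ generations. The sequence $s_i$ is nonincreasing, and

$$s_{i+1}=1-(1-ps_i)^B\le(1+\varepsilon)s_i-s_i^2/4.$$

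While $s_i\ge8\varepsilon$, this gives $1/s_{i+1}\ge1/s_i+1/8$. Hence $s_k\le8/k$.

*Population at a cut.* Fix $m$, and stop each particle when it first passes $m$. Let $N_j$ be the number of stopped particles descended from one particle at $j$. Put $\eta=\varepsilon e^{-48}$ and $\psi_j=\mathbb E(1+\eta)^{N_j}-1$. Then $\psi_j=\eta$ for $m<j\le m+B$, and

$$\psi_j\le\exp\Big(p\sum_{u=1}^B\psi_{j+u}\Big)-1\qquad(j\le m).$$

For $m-2L\le j\le m+B$, let $\bar\psi_j=\eta\exp(16\varepsilon(m+B-j)/B)$. This is at most $\varepsilon$. For $m-2L\le j\le m$ we have

$$p\sum_{u=1}^B\bar\psi_{j+u}\le(1+\varepsilon)(1-4\varepsilon)\bar\psi_j\le(1-3\varepsilon)\bar\psi_j.$$

Using $e^x-1\le x+x^2$ on $[0,1]$, backward induction gives $\psi_j\le\bar\psi_j\le\varepsilon$.

Take $r=\lceil Ck\log B\rceil$ with $C$ large. By Markov's inequality and a union bound, the following event $\mathcal E_m$ has probability at least $3/4$: from every $z\in[m-2L,m]$, free paths first enter $(m,\infty)$ at no more than $r$ locations.

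*The policy.* Both $\mathcal E_m$ and $Z_m$ are determined by the links with tail at most $m$ and by the policy's own randomness. Condition on these, and suppose that $\mathcal E_m$ holds and $m-Z_m\le2L$. By the survival estimate, with probability at least $(1-8/k)^r\ge B^{-C}$ no free path from $Z_m$ passes $m+kB$. If $n>m+kB$, the deployed path must then contain a link of cost $1$ with tail in $[m-2L,m+kB]$.

By Markov's inequality, the lower limit of the averages of $\mathbb P(m-Z_m\le2L)$ over $m\le n$ is at least $1/2$. A given link is counted for at most $2L+kB+1$ values of $m$. Summing over $m$ gives

$$\lambda(\pi)\ge\frac{B^{-C}}{4(2L+kB+1)},$$

which has the required form. ∎

### C. Proof of Theorem 4

Since $k\le102L/B$, Lemmas 9 and 10 give the bound on $R(B,L)$.

To obtain costs of the form (1), use Rayleigh fading and a single power level. Let $W=w_1$ with probability $p$, and $W=w_0$ otherwise. As $w_1\to\infty$, $w_0\to0$ and $\xi_{out}\to\infty$, the costs (1) divided by $\xi_{out}$ converge to $0$ and $1$ respectively, uniformly over $u\le B$.

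A uniform change in the link costs changes $\lambda_{pl}$ and every $\lambda(\pi)$ by at most the size of that change. The same bound therefore holds for suitable finite parameters, after adjusting $C$. ∎
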